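\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jet}{\operatorname{jet}}

\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Claim}{Claim}[section]
\newtheorem{Example}{Example}

\title{Higher-Order Uncoupled Learning and the Index of a Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which Nash equilibria (NE) of a finite game can be made locally asymptotically stable by higher-order replicator dynamics, in which each player sees only her own payoff differences and processes them with finitely many auxiliary states. Toonsi and Shamma showed that every regular completely mixed NE can be learned in this sense. We replace regularity by an exact condition. Suppose that no proper coalition is kept indifferent by its own equilibrium strategies whatever the other players do. Then a completely mixed NE, however degenerate, is learnable if and only if it is isolated and its index is $+1$ or $-1$. The hypothesis on coalitions cannot be omitted. The dynamics that we construct are time-invariant and continuous, and they have unique solutions. We also show that an NE of arbitrary support can be made exponentially stable by continuously differentiable dynamics if and only if it is regular. In that case, anticipatory replicator dynamics with one auxiliary state per payoff difference suffice, and this number of states is optimal in the worst case.
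\end{abstract}

\section{Introduction}

A central question of learning in games is which outcomes can emerge when players revise their strategies with limited information. A basic restriction is that the dynamics be \emph{uncoupled}, so that no player consults the utility function of another. Reference \cite{HM} shows that uncoupled dynamics whose only state is the strategy profile can fail to stabilize a unique mixed-strategy Nash equilibrium (NE). Reference \cite{SA} overcomes this failure by giving the players auxiliary states, and \cite{AS} carries the idea over to replicator dynamics. Dynamics with auxiliary states are called \emph{higher-order}.

Our starting point is a theorem of Toonsi and Shamma \cite[Theorem 4.1]{TS}, which extends their result for polymatrix games \cite{TS23}. Suppose that a completely mixed NE is regular, meaning that the Jacobian of the payoff differences is non-singular. Then some higher-order replicator dynamics make it locally exponentially stable. The proof applies a rank test from decentralized control to the linearized dynamics. It does not cover irregular NE, and it does not exhibit the dynamics or their order. Later work examines restricted linear filters. Reference \cite{AGS1} proves local convergence in contractive games with strictly passive filters, and \cite{AGS2} finds interior NE that no stable, strictly proper scalar filter can stabilize.

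This paper shows that, in the absence of regularity, learnability is governed by the index of the equilibrium. Regular NE have index $\pm1$, whereas every integer is the index of some isolated completely mixed NE \cite{Pahl}. The index is already known to constrain dynamics without auxiliary states, for which stability requires index $+1$ under standard hypotheses \cite{DG}. Reference \cite{Du} proves a converse, stated earlier by Hofbauer, for generic symmetric two-player games and dynamics that need not be uncoupled. In our setting both signs are allowed and all other values are excluded. The exclusion is an instance of the classical degree obstruction to feedback stabilization \cite{KZ,Coron90}.

The main work is to prove that index $\pm1$ is sufficient. At an irregular NE, some deviations are invisible to every player to first order, so they must be detected by probing. For a single controller, periodic time-varying feedback provides such probing \cite{Coron94}, and \cite{BGSS} studies time-invariant designs at unobservable targets. Our players have no clock and no communication channel, and all their states must come to rest. We generate probing signals from the slow motion of the auxiliary states, and we transmit information through the payoffs. Signaling through the plant is an old idea in linear decentralized control \cite{CM,AM}. Our proof that the signals can be decoded follows the dimension counts used for generic observability \cite{Aeyels,Takens,Sontag}.

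The contributions are as follows:
\begin{itemize}
\item Proving that an irreducible completely mixed NE is learnable by higher-order replicator dynamics if and only if it is isolated with index $\pm1$ (Theorem~\ref{thm:main}), and that irreducibility cannot be omitted (Example~\ref{ex:red}).
\item Proving that regularity characterizes exponential learnability by $C^1$ dynamics for NE of any support, and that anticipatory replicator dynamics always achieve it (Theorem~\ref{thm:reg}).
\item Showing that the order of these anticipatory dynamics is optimal in the worst case (Proposition~\ref{prop:order}).
\end{itemize}
As in \cite[Theorem 4.1]{TS}, the results are local and the dynamics are designed for the equilibrium at hand.

\section{Preliminaries}

\subsection{Finite games and payoff differences}

There are $n\ge2$ players. Player $i$ has $k_i\ge2$ actions and a mixed strategy $x_i$. Her payoff vector $p_i=P_i(x_{-i})\in\R^{k_i}$ lists the expected utilities of her actions. Set $\ell_i=k_i-1$ and $\ell=\sum_i\ell_i$. Her \textbf{payoff differences} $y_i\in\R^{\ell_i}$ are
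$$y_{i\mu}=p_{i\mu}-p_{ik_i},\qquad \mu=1,\dots,\ell_i.$$
Given a completely mixed NE $x^*$, we describe completely mixed profiles by the coordinates
$$s_{i\mu}=\log\frac{x_{i\mu}}{x_{ik_i}}-\log\frac{x^*_{i\mu}}{x^*_{ik_i}}.$$
The game then becomes a real-analytic map
$$y=F(s),\qquad F:\R^\ell\to\R^\ell,\qquad F(0)=0.$$
Subscripts $i,j$ denote the blocks of players, subscripts $S,T$ those of sets of players, and the subscript $l$ a single coordinate. Powers of vectors are taken coordinatewise.

\subsection{Index and irreducibility}

The equilibrium $x^*$ is \textbf{regular} if $M=\nabla F(0)$ is non-singular. This is the hypothesis of \cite{TS}. If $x^*$ is isolated, its \textbf{index} is the local Brouwer degree of $-F$ at $0$ (see \cite[Proposition 3.1]{Pahl}). Only its absolute value will matter.

\begin{Definition}
A completely mixed NE $x^*$ is \textbf{irreducible} if there is no nonempty proper set $T$ of players whose members are all indifferent among all their actions at $(x_T^*,x_{-T})$ for every $x_{-T}$.
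\end{Definition}

Equivalently, for every nonempty proper $T$, the map $s_{-T}\mapsto F_T(s_T,s_{-T})$ is nonconstant when $s_T=0$. It is then nonconstant for all small $s_T$. A coalition that violates the condition would never notice the other players.

Irreducibility is a mild requirement. For fixed $T$ and $x_T^*$, its failure imposes $\ell_T\prod_{j\notin T}k_j$ independent linear conditions on the utilities, where $\ell_T=\sum_{i\in T}\ell_i$. Since $x_T^*$ has $\ell_T$ parameters, the games with a reducible completely mixed NE form a set of codimension at least $\min_T\ell_T(\ell-\ell_T)\ge\ell-1$. Irregularity, in contrast, is the vanishing of one determinant.

\section{Payoff-based higher-order replicator dynamics}

Following \cite{TS}, player $i$ applies replicator dynamics to a modified payoff vector:
\begin{equation}\label{eq:hord}
\dot x_i=\operatorname{diag}\big[\tilde p_i-(x_i\tr\tilde p_i)\one\big]x_i,\qquad
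\tilde p_i=p_i+\phi_i(y_i,z_i),\qquad
\dot z_i=g_i(y_i,z_i),
\end{equation}
where $z_i\in\R^{d_i}$ is her auxiliary state. The higher-order terms see $p_i$ only through $y_i$. This is true of the dynamics in \cite[Theorem 4.1]{TS}, and our impossibility statements refer to this class.

\begin{Assumption}\label{as:dyn}
The maps $g_i$ and $\phi_i$ are continuous, and solutions are unique in forward time. There are $C^1$ maps $z_i^*$ such that
$$g_i(y_i,z_i^*(y_i))=0\quad\text{and}\quad\phi_i(y_i,z_i^*(y_i))=0\qquad\text{for all }y_i.$$
\end{Assumption}

The second part is a smooth version of \cite[Assumption 3.1]{TS}. It makes every NE $x^*$ of every game, with payoff differences $y^*$, into a rest point $(x^*,z^*(y^*))$.

\begin{Definition}
An NE is \textbf{learnable} if this rest point is locally asymptotically stable under some dynamics \eqref{eq:hord} that satisfy Assumption~\ref{as:dyn}.
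\end{Definition}

In the coordinates $s$, the strategy equation reads
\begin{equation}\label{eq:u}
\dot s_i=u_i,\qquad u_{i\mu}=y_{i\mu}+\phi_{i\mu}-\phi_{ik_i}.
\end{equation}
Any function $u_i(y_i,z_i)$ is obtained by setting $\phi_{i\mu}=u_{i\mu}-y_{i\mu}$ and $\phi_{ik_i}=0$. Thus a player controls the velocity of $s_i$, but her higher-order terms do not observe $s_i$ itself.

\section{Learning mixed-strategy NE without regularity}

\subsection{Learnability and the index}

\begin{Theorem}\label{thm:main}
An irreducible completely mixed NE of a finite game is learnable if and only if it is isolated and its index is $+1$ or $-1$. The ``only if'' part holds without irreducibility.
\end{Theorem}

In the examples, $w_i$ consists of the first $\ell_i$ coordinates of $x_i-x_i^*$. Any $y_i$ that is independent of $w_i$ and affine in each other $w_j$ is the payoff difference of some utility function.

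\begin{Example}\label{ex:poly}
Let $n\ge3$ players have equally many actions, and let
$$y_i=w_{i+1}-w_n\ \ (i\le n-2),\qquad y_{n-1}=w_1-w_n,\qquad y_n=f(w_1,\dots,w_{n-1}),$$
where $f\not\equiv0$ is multi-affine and $f(0)=0$. The equilibrium is irreducible. The first $n-1$ equations force all $w_i$ to equal a common value $w$. Up to sign, the index is therefore the local degree of $f(w,\dots,w)$, which can be any polynomial map of degree less than $n$ with an isolated zero at $0$.

With two actions and $f=w_1w_2w_3$, the NE is irregular and learnable. With two actions and $f=w_1w_2$, it is isolated with index $0$ and is not learnable. With three actions and $f$ the product of $w_1,w_2\in\R^2=\mathbb{C}$, the index is $\pm2$. This last NE survives all small payoff perturbations and is still not learnable.
\end{Example}

\begin{Example}\label{ex:red}
Let five players have two actions each, with
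$$y_1=w_2-w_3,\quad y_2=w_1-w_3,\quad y_3=w_1w_2-w_4,\quad y_4=w_5,\quad y_5=w_1w_4.$$
The functions $(w_3,y_1,\dots,y_4)$ are local coordinates, and $y_5=w_3^3$ when $y_1=\dots=y_4=0$. Hence the NE is isolated with index $\pm1$. However, if players $4$ and $5$ start at their equilibrium states, they observe $y_4=y_5=0$ and never move. The other three then play the index-zero game of Example~\ref{ex:poly}. This reducible NE is not learnable.
\end{Example}

The proof of Theorem~\ref{thm:main} occupies the rest of this section. The standard results that it uses are stated in Appendix~\ref{app}.

\subsection{Necessity of the index condition}

Suppose that $x^*$ is learnable. Each zero $s$ of $F$ gives a rest point $(s,z^*(0))$, so $x^*$ is isolated. The closed-loop vector field is a composition $\mathbf C\circ\mathbf F$, where $\mathbf F(s,z)=(F(s),z)$ and $\mathbf C(y,z)=(u,g)$. On a small closed ball $\overline\Omega$ around the rest point, it has no other zero and has degree $\pm1$.

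Apply the product formula for the degree. A component of the complement of $\mathbf F(\partial\Omega)$ over which $\mathbf F$ has nonzero degree lies in $\mathbf F(\Omega)$, where $\mathbf C$ vanishes only at $(0,z^*(0))$. Thus only the component containing this point can contribute. Its coefficient is the local degree of $F$, which must therefore divide $\pm1$.

\subsection{Reduction to a decentralized control problem}

From now on, $x^*$ is irreducible and isolated with index $\pm1$. A \textbf{past orbit} is a bounded solution on $(-\infty,0]$, and its \textbf{size} is the supremum of its norm. By Proposition~\ref{prop:past}, a rest point at the origin is locally asymptotically stable if every sufficiently small past orbit is zero. We will construct continuous maps $U_i,V_i$, vanishing at the origin, such that
\begin{equation}\label{eq:core}
\dot s_i=U_i(y_i,z_i),\qquad\dot z_i=V_i(y_i,z_i),\qquad y=F(s)
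\end{equation}
has this property. The stationarity requirement can then be met by a nonlinear washout filter.

\begin{Claim}\label{cl:wash}
If all small past orbits of \eqref{eq:core} are zero, the same holds for
\begin{equation}\label{eq:wash}
\dot s_i=\omega_i+U_i(y_i-\omega_i,z_i),\quad
\dot z_i=V_i(y_i-\omega_i,z_i),\quad
\dot\omega_i=-\big(|y_i-\omega_i|^2+|z_i|^2\big)\omega_i.
\end{equation}
For every constant $y_i$, the auxiliary state $(z_i,\omega_i)=(0,y_i)$ is stationary and gives $\phi_i=0$.
\end{Claim}

\begin{proof}
The last statement follows by substitution, since $u_i=y_i$ at that state. Suppose that a past orbit has $\omega_i(0)\ne0$. Boundedness of $\omega_i$ forces $|y_i-\omega_i|^2+|z_i|^2$ to be integrable on $(-\infty,0]$. This function is Lipschitz in time, so it tends to zero as $t\to-\infty$. Then $\omega_i$ and $\dot s_i$ tend to the same nonzero limit, which contradicts boundedness of $s_i$. Hence $\omega\equiv0$, and the orbit solves \eqref{eq:core}.
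\end{proof}

The plan is as follows. We write $s=q+b$, where $b_i$ is a small offset generated by player $i$. She does not know $q_i$ and keeps an estimate $a_i$ of it. Each nonzero coordinate $a_l$ drives an integrator, whose motion produces an oscillating carrier $c_l$. The offsets respond to carriers and payoffs, so that a single carrier lets every player infer $(q,a)$. When $a=0$ there is no carrier, and player $i$ knows only $y_i$. The index condition lets us join a rule that uses only $y_i$ at $a=0$ to a rule that drives $a$ to $q$.

\subsection{Signaling through the payoffs}

We first study a frozen model in which $q$ and $a$ are constant. Its parameter $\pi=(q,a,\chi,\psi,\nu)$ ranges over the compact $5\ell$-dimensional set $\Pi$ defined by
$$|q|\le R,\quad|a|\le R,\quad\chi_l\in[0,1],\quad\psi_l\in[0,2\pi],\quad\nu_l\in[\tfrac12,1].$$
The carriers are
\begin{equation}\label{eq:frozenc}
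c_l(t)=a_l^3\Big(\chi_l\cos(\psi_l+\nu_la_lt)+(1-\chi_l)\cos2(\psi_l+\nu_la_lt)\Big),
\end{equation}
so $c_l$ is nonconstant exactly when $a_l\ne0$.

Let $\mathcal D$ be the space of tuples $D=(D_1,\dots,D_n)$ of polynomial maps $D_j:\R^{3\ell_j}\to\R^{\ell_j}$ of degree at most $50\ell$, with no constant or linear terms. By Hermite interpolation, the values and first derivatives of $D_j$ can be prescribed at any $22\ell+2$ distinct nonzero points. For $D$ in the unit ball of $\mathcal D$, define $s(t)$ as the small solution of
\begin{equation}\label{eq:frozen}
s_j(t)=q_j+D_j(o_j(t)),\qquad o_j(t)=(a_j,c_j(t),Y_j(t)),\qquad Y(t)=F(s(t)).
\end{equation}
Let $B(t)$ be block diagonal with blocks $\nabla_yD_j(o_j(t))$, where $\nabla_y$ differentiates the last argument.

We fix $R<1$ so small that the following hold. The implicit function theorem defines $s(t)$ as an analytic function of $(t,\pi,D)$. The values $s(t)$ and $B(t)$ lie in fixed balls around zero on which $\|B\|\,\|\nabla F(s)\|<1/2$. For $s$ in its ball, each map $F_T(s_T,\cdot)$ is nonconstant. Finally, $F(s)\ne0$ for $0<|s|\le2R$.

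\begin{Claim}\label{cl:dense}
Fix $\pi$, a nonempty set $S$ of players, and $D_j$ for $j\notin S$. Let $\mathcal M$ be a nonempty submanifold of codimension at most $11\ell$ in the space of $D_S$. Suppose that, on $\mathcal M$, the curve $o_j$ is nonconstant for $j\in S$, and $s_j(t)$ depends on neither $t$ nor $D$ for $j\notin S$. If an analytic function $f$ on the above balls satisfies $f(s_S(t),B_S(t))=0$ for all $t$ and all $D\in\mathcal M$, then $f\equiv0$.
\end{Claim}

\begin{proof}
For $\delta D$ tangent to $\mathcal M$, differentiation of \eqref{eq:frozen} gives
$$\delta s_S=(I-B_S\nabla_{s_S}F_S)^{-1}\delta D_S(o_S),\qquad
\delta B_j=\nabla_y\delta D_j(o_j)+\nabla_y^2D_j(o_j)\,\nabla_{s_S}F_j\,\delta s_S.$$
At each $t$, these formulas map $(\delta D_j(o_j),\nabla_y\delta D_j(o_j))_{j\in S}$ invertibly to $(\delta s_S,\delta B_S)$. Differentiating $f=0$ therefore yields
$$\sum_{j\in S}\Big(\alpha_j(t)\cdot\delta D_j(o_j(t))+\beta_j(t)\cdot\nabla_y\delta D_j(o_j(t))\Big)=0,$$
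with continuous coefficients that all vanish only where $\nabla f$ does.

Suppose that $\nabla f\neq0$ for some $t$ and $D$. Then some $(\alpha_j,\beta_j)$ is nonzero on a time interval. Since $o_j$ is analytic and nonconstant, it takes distinct nonzero values at $11\ell+1$ times in this interval. By interpolation, the displayed equation at these times imposes $11\ell+1$ independent conditions on the tangent space of $\mathcal M$. This is impossible. Hence every first partial derivative of $f$ satisfies the hypothesis of the claim. By induction, all derivatives of $f$ vanish at a point, and $f\equiv0$.
\end{proof}

For an integer $K$, write $\jet_i(\pi)=(Y_i(0),\dot Y_i(0),\dots,Y_i^{(K)}(0))$.

\begin{Claim}\label{cl:id}
There exist $K$ and $D$ such that, for every player $i$ and all $\pi,\pi'\in\Pi$,
$$\jet_i(\pi)=\jet_i(\pi')\ \text{ and }\ a\ne0\qquad\Longrightarrow\qquad(q,a)=(q',a').$$
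\end{Claim}

\begin{proof}
Primes denote quantities associated with $\pi'$. By the Noetherian property, there is a $K$, independent of $(\pi,\pi',D)$, such that equality of the jets implies $Y_i\equiv Y_i'$. For each $i$, the triples $(\pi,\pi',D)$ that violate the claim thus form a semianalytic set. We show that each of its fibers over $\Pi^2$ has codimension greater than $10\ell$ in $\mathcal D$. The set then has dimension less than $\dim\mathcal D$, and almost every $D$ in the unit ball works for all $i$.

Fix $\pi,\pi'$ with $a\ne0$ and $(q,a)\ne(q',a')$. Suppose that $Y_i\equiv Y_i'$ on a submanifold $\mathcal M$ of codimension at most $10\ell$. We may replace $\mathcal M$ by any nonempty open subset.

\emph{Step 1: every player's signal moves.} The condition that $o_j$ be nonconstant is open in $D$. We may therefore assume that the set $S$ of such $j$ is the same throughout $\mathcal M$. It is nonempty because $a\neq0$. Suppose that its complement $T$ is nonempty. Then $Y_T$ is a constant vector that depends smoothly on $D$. Near a point of maximal rank, a level set of $D\mapsto(D_T,Y_T)$ on $\mathcal M$ is a submanifold of codimension at most $11\ell$ in the space of $D_S$. On it, $s_T$ is fixed and $F_T(s_T,s_S(t))=Y_T$. By Claim~\ref{cl:dense}, $F_T(s_T,\cdot)$ is constant, contrary to irreducibility. Hence $S$ contains all players.

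\emph{Step 2: every player is heard by $i$.} A variation $\delta D$ changes $Y$ by $G\,\delta D(o)$, where
$$G(s,B)=\nabla F(s)\,(I-B\nabla F(s))^{-1}.$$
Draw an edge from $j$ to $j'$ if $\nabla_{s_j}F_{j'}\not\equiv0$. Irreducibility makes this graph strongly connected. Choose a small $s$ at which the blocks of all edges are nonzero, and take a shortest walk of positive length from $j$ to $i$. Let $B$ vanish except at the interior vertices of the walk. At these vertices choose rank-one blocks so that the product of the blocks of $\nabla F$ and $B$ along the walk is nonzero. This product is the lowest-order term in the power series of $G_{ij}(s,\varepsilon B)$. Hence no block $G_{ij}$ vanishes identically. Apply Claim~\ref{cl:dense} to $\prod_j|G_{ij}|^2$, with the Frobenius norm. After shrinking $\mathcal M$, we have $G_{ij}(s(t),B(t))\not\equiv0$ for every $j$ and every $D\in\mathcal M$.

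\emph{Step 3: the two parameters produce the same signals.} Differentiating $Y_i\equiv Y_i'$ along $\mathcal M$ gives
$$\sum_j\Big(G_{ij}(t)\,\delta D_j(o_j(t))-G'_{ij}(t)\,\delta D_j(o'_j(t))\Big)=0.$$
Suppose that $o_j\not\equiv o_j'$ for some $j$ and some $D\in\mathcal M$. By analyticity, there is a time at which $G_{ij}\ne0$, $o_j\ne0$, and $o_j\ne o_j'$. Choose $11\ell+1$ nearby times at which the values of $o_j$ are distinct, nonzero, and different from all values of $o_j'$ at these times. We can prescribe $\delta D_j$ freely at the former points while making it vanish at the latter. The equation thus imposes $11\ell+1$ independent conditions on the tangent space of $\mathcal M$, which is impossible. Hence $o\equiv o'$ on $\mathcal M$.

It follows that $a=a'$, that $s'(t)=s(t)+q'-q$, and that $F(s(t)+q'-q)=F(s(t))$ on $\mathcal M$. By Claim~\ref{cl:dense}, the last identity holds for all small $s$. Setting $s=0$ gives $F(q'-q)=0$, so $q=q'$. This is a contradiction.
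\end{proof}

We fix this $K$ and $D$ for the rest of the section.

\subsection{An estimator built from the index condition}

When $a=0$, the frozen output is a constant, $Y=h(q)$. The analytic map $h$ is $F$ composed with a local diffeomorphism whose derivative at $0$ is the identity. It has degree $\pm1$ and no other zero in $|q|\le R$. Choose a diagonal matrix $J$ with entries $\pm1$ such that $Jh$ has degree $+1$. The next claim is the only use of the index in the sufficiency proof.

\begin{Claim}\label{cl:L}
On $\{|q|\le R,\ |a|\le R\}$ there exist a H\"older continuous map $X(q,a)\in\R^\ell$, a function $L(q,a)$ that is smooth away from the origin, and a number $\kappa\ge1$ such that:
\begin{itemize}
\item[a.] $X(q,0)=Jh(q)$, and away from the origin $X$ is a positive multiple of $-\nabla_aL$.
\item[b.] $\frac19|a-q|^2\le L(q,a)\le9|a-q|^2$.
\item[c.] If $\rho>0$ is small and $|a-q|\ge\rho^2$, then $|X|\ge\rho^\kappa$, $|\nabla_aL|\ge\rho^\kappa$, and $|\nabla L|\le\rho^{-\kappa}$.
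\end{itemize}
\end{Claim}

\begin{proof}
Let $\zeta=Jh/|h|$ for $0<|q|\le R$. By Hopf's theorem, $\zeta$ extends to a smooth unit vector field on $\R^\ell\setminus\{0\}$ that equals $q/|q|$ for $|q|\ge1$. The \L{}ojasiewicz inequality bounds $|h(q)|$ below by a multiple of a power of $|q|$. Hence each derivative of $\zeta$ grows at most like a power of $1/|q|$.

Let $\partial$ denote the radial derivative, and solve along each ray
$$\partial W=\big((\partial\zeta)\zeta\tr-\zeta(\partial\zeta)\tr\big)W,\qquad W(q)=I\ \text{ for }|q|\ge1.$$
The coefficient matrix is skew-symmetric, so $W(q)$ is orthogonal. The vector $\zeta$ solves the same equation, so $W(q)q=|q|\zeta(q)$. Since the propagators are orthogonal, variation of constants shows that the first two derivatives of $W$ also grow at most like a power of $1/|q|$.

For $q\neq0$, define
$$\Psi_q(a)=W\big((1+4|a|^2/|q|^3)\,q\big)\tr a,\qquad L(q,a)=|\Psi_q(a)-q|^2,$$
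and set $L(0,a)=|a|^2$. If $|a|\ge|q|/2$, then $L=|a-q|^2$. If $|a|\le|q|/2$, both $L$ and $|a-q|^2$ lie between $|q|^2/4$ and $9|q|^2/4$. This proves smoothness and (b).

The map $\Psi_q$ rotates each sphere $|a|=\text{const}$, and its inverse is given by the same formula without the transpose. The first two derivatives of $\Psi_q$ and $\Psi_q^{-1}$ are therefore bounded by a power of $1/|q|$ on $|a|\le|q|/2$. Combining the two regions and writing $\xi=(q,a)$, we obtain constants $C,\kappa_0$ with
$$|\nabla L|+|\nabla^2L|\le C|\xi|^{-\kappa_0},\qquad|\nabla_aL|\ge|\xi|^{\kappa_0}|a-q|/C.$$
Now set $X(0,0)=0$ and
$$X(q,a)=-\frac{|h(q)|+|a|}{|\nabla_aL|+|a|}\,\nabla_aL.$$
Since $\nabla_aL(q,0)=-2|q|\zeta(q)$, part (a) holds. The numerator and denominator of the fraction are bounded below by a multiple of a power of $|\xi|$. Part (c) follows, because $|a-q|\ge\rho^2$ implies $|\xi|\ge\rho^2/2$. Finally, $|X|=O(|\xi|)$, and the local Lipschitz constant of $X$ is $O(|\xi|^{-\kappa_1})$ for some $\kappa_1>0$. Together these bounds give H\"older continuity with exponent $1/(\kappa_1+1)$.
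\end{proof}

Each player can compute her own block of $X$ from her own payoffs.

\begin{Claim}\label{cl:dec}
There exist $\gamma\in(0,1]$ and globally defined $\gamma$-H\"older maps $\widehat X_i$ such that $\widehat X_i(0)=0$ and
$$\widehat X_i(\jet_i(\pi))=X_i(q,a)\qquad\text{for all }\pi\in\Pi.$$
\end{Claim}

\begin{proof}
Let $\Delta=|\jet_i(\pi)-\jet_i(\pi')|$. By Claim~\ref{cl:id} and the \L{}ojasiewicz inequality on $\Pi^2$, there is $\gamma_0>0$ with
$$\min\big\{|a|+|a'|,\ |(q,a)-(q',a')|\big\}\le C\Delta^{\gamma_0}.$$
Let $\gamma_1\le1$ be a H\"older exponent of $X$. If the second term attains the minimum, then $|X_i(q,a)-X_i(q',a')|=O(\Delta^{\gamma_0\gamma_1})$. If the first term does, we use
$$X_i(q,a)=J_ih_i(q)+O(|a|^{\gamma_1})=J_iY_i(0)+O(|a|^{\gamma_1})$$
and its analogue for $\pi'$ to get the bound $O(\Delta+\Delta^{\gamma_0\gamma_1})$. Thus $X_i$ is a H\"older function of $\jet_i$. McShane's theorem extends it, coordinate by coordinate, to the whole space. Taking $q=a=0$ gives $\widehat X_i(0)=0$.
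\end{proof}

\subsection{The learning dynamics}

Choose positive integers $H$, $m$, $Q$, in this order, with $m$ odd and
\begin{equation}\label{eq:exp}
\gamma H\ge3\kappa+1,\qquad\gamma m\ge2H+4,\qquad2Q+1>\kappa(m+2).
\end{equation}
The frozen model, $\gamma$, and $\kappa$ do not depend on these choices. We need three components.

\emph{A linear filter.} Let $\Phi(\lambda)=\tau(\lambda)/(1+\lambda)^{H+K}$, where $\tau$ is the Taylor polynomial of degree $H-1$ of the denominator at $0$. The transfer functions $\lambda^k\Phi$ for $k\le K$, and $(1-\Phi)/\lambda^H$, are strictly proper with all poles at $-1$. We use minimal realizations and write $\Phi[f]$ for the output produced by an input $f$.

\emph{A smoothed decoder.} Let $\widetilde X_i(\eta)$ be the average of $\widehat X_i$ against a fixed smooth mollifier, scaled to the ball of radius $|\eta|^H$ around $\eta$, and let $\widetilde X_i(0)=0$. This map is smooth away from $0$. Near $0$,
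$$\widetilde X_i-\widehat X_i=O(|\eta|^{\gamma H}),\qquad\widetilde X_i=O(|\eta|^\gamma),\qquad\nabla\widetilde X_i=O(|\eta|^{-H}).$$
Since $\gamma(m-1)>H$, the power $\widetilde X_i^{\,m}$ is $C^1$.

\emph{A carrier.} For scalars $N,\theta$, let $Z(N,\theta)=0$ if $N\le0$, and otherwise
$$Z(N,\theta)=N\sum_{k\in\mathbb Z}\big(1-|k+Q\log_2N|\big)_+\cos(2^k\theta).$$
At most two consecutive weights are nonzero, and they sum to one. The function $Z$ is continuous, is Lipschitz in $N$ uniformly in $\theta$, and satisfies $|\partial_\theta Z|\le2N^{1-Q}$ for $N>0$.

The auxiliary state of player $i$ consists of $a_i,N_i,\theta_i\in\R^{\ell_i}$ and her filter states. With products and $Z$ applied coordinatewise, her dynamics are
\begin{subequations}\label{eq:dyn}
\begin{align}
\eta_i&=\big((\lambda^k\Phi)[y_i]\big)_{k=0}^K,&\dot a_i&=\widetilde X_i(\eta_i)^m,\\
\dot N_i&=a_i^2-N_i,&\dot\theta_i&=a_i(N_i)_+^Q,\\
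c_i&=a_iZ(N_i,\theta_i),&b_i&=\Phi[D_i(a_i,c_i,y_i)],\\
\dot s_i&=\dot b_i-\theta_i^{2Q+1}-a_i^{2Q+1}.&&
\end{align}
\end{subequations}
Because $\Phi$ is strictly proper, $\dot b_i$ is a linear function of the state and input of its filter. Hence \eqref{eq:dyn} has the form \eqref{eq:core}. The variable $q=s-b$ satisfies $\dot q=-\theta^{2Q+1}-a^{2Q+1}$.

\begin{Claim}\label{cl:unique}
Solutions of \eqref{eq:dyn}, and of its modification \eqref{eq:wash}, are unique in forward time, both for continuous payoff inputs and in feedback with any game.
\end{Claim}

\begin{proof}
Every term is locally Lipschitz except for the dependence of $Z$ on $\theta$. Take two solutions with the same initial state on a compact interval. Let $E(t)$ be their largest distance up to time $t$. Fix a coordinate, and let $\bar N(t)$ be the larger of the two values of $N_+(t)$. Since $e^tN(t)$ is nondecreasing, $\bar N(t')\le C\bar N(t)$ for $t'\le t$. Integrating the equation for $\theta$ shows that its two values differ by at most $C\bar N(t)^{Q-1}E(t)$.

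To compare the two values of $Z$, first vary $\theta$ at the larger value of $N$, where $|\partial_\theta Z|\le2\bar N(t)^{1-Q}$, and then vary $N$. The difference is at most $CE(t)$. If $\bar N(t)=0$, both values are zero. Gronwall's inequality now gives $E\equiv0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Consider a past orbit of \eqref{eq:dyn} of small size $\rho>0$. Below, implied constants may depend on the design but not on the orbit or on time. Because the orbit is bounded, each stable filter is the convolution of its impulse response with the entire past of its input. In particular, $0\le N=O(\rho^2)$, and the states of the filter producing $b$ are $O(\rho^2)$.

\begin{Claim}\label{cl:acc}
At all times, $\widetilde X_i(\eta_i)=X_i(q,a)+O(\rho^{3\kappa+1})$.
\end{Claim}

\begin{proof}
After a shift, it suffices to consider time $0$. Put $\varepsilon=\rho^{\gamma m}$. Both $\dot a$ and $\dot q$ are $O(\varepsilon)$. The convolution formula for $N$ then gives $N-a^2=O(\varepsilon)$, and so $\dot N=O(\varepsilon)$.

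We choose a frozen parameter $\pi$ with components $q(0)$ and $a(0)$, and we mark frozen signals by a superscript $\pi$. Fix a coordinate $l$ and consider $-1/\rho\le t\le0$.

If $N_l(0)\le\sqrt\varepsilon$, choose $\chi_l,\psi_l,\nu_l$ arbitrarily. Both $c_l(t)$ and $c_l^\pi(t)$ are then $O(\sqrt\varepsilon)$.

Otherwise, let $k=\lfloor-Q\log_2N_l(0)\rfloor$. Let $\chi_l$ be the weight of the $k$th term in $Z(N_l(0),\cdot)$, and put
$$\nu_l=2^kN_l(0)^Q\in(\tfrac12,1],\qquad\psi_l=2^k\theta_l(0)\bmod2\pi.$$
Since $N_l(t)/N_l(0)=1+O(\sqrt\varepsilon/\rho)$,
$$2^k\dot\theta_l(t)=\nu_la_l(t)\big(N_l(t)/N_l(0)\big)^Q=\nu_la_l(0)+O(\sqrt\varepsilon/\rho).$$
Also, $c_l(t)=a_l(0)Z(N_l(0),\theta_l(t))+O(\varepsilon/\rho)$ by the Lipschitz property of $Z$. Comparison with \eqref{eq:frozenc} gives $c_l-c_l^\pi=O(\sqrt\varepsilon/\rho^2)$.

In both cases the error is $O(\rho^H)$ by \eqref{eq:exp}. Introduce the norm $\|f\|_*=\sup_{t\le0}e^{t/2}|f(t)|$. Times before $-1/\rho$ contribute only $O(e^{-1/(2\rho)})$, so
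$$\|q-q(0)\|_*+\|a-a(0)\|_*+\|c-c^\pi\|_*=O(\rho^H).$$
The filters are bounded operators in this norm, because their poles are at $-1$.

The frozen carriers have frequencies $O(\rho)$. Hence the $k$th derivative of each frozen signal $f$ in \eqref{eq:frozen} is $O(\rho^k)$. Since $(1-\Phi)/\lambda^H$ is stable and proper,
\begin{equation}\label{eq:filt}
(\lambda^k\Phi)[f]=f^{(k)}+O(\rho^H),\qquad0\le k\le K.
\end{equation}
We may now compare
$$s=q+\Phi[D(a,c,F(s))]\quad\text{and}\quad s^\pi=q(0)+\Phi[D(a(0),c^\pi,F(s^\pi))]+O(\rho^H).$$
As $D$ has no linear terms, its Lipschitz constant on the relevant arguments is $O(\rho)$. Therefore
$$\|s-s^\pi\|_*\le O(\rho^H)+O(\rho)\|s-s^\pi\|_*,$$
and $\|s-s^\pi\|_*=O(\rho^H)$. Applying \eqref{eq:filt} to $Y_i^\pi$ yields $\eta_i(0)=\jet_i(\pi)+O(\rho^H)$. By Claim~\ref{cl:dec} and the bound on $\widetilde X_i-\widehat X_i$, the decoding error is $O(\rho^{\gamma H})$. The claim follows from \eqref{eq:exp}.
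\end{proof}

\begin{Claim}\label{cl:track}
At all times, $|a-q|\le9\rho^2$.
\end{Claim}

\begin{proof}
Consider a time at which $L(q,a)>9\rho^4$. Then $|a-q|\ge\rho^2$, so Claim~\ref{cl:L}(c) applies. By Claim~\ref{cl:acc},
$$\dot L=\sum_l\frac{\partial L}{\partial a_l}\,(X_l+e_l)^m+\nabla_qL\cdot\dot q,\qquad e_l=O(\rho^{3\kappa+1}).$$
Recall that $X$ is a positive multiple of $-\nabla_aL$ and that $m$ is odd. Every summand with $|X_l|\ge|e_l|$ is thus nonpositive. The summand with the largest $|X_l|$ is at most $-\rho^{\kappa(m+1)}/C$. Each summand with $|X_l|<|e_l|$ is $O(\rho^{(3\kappa+1)m-\kappa})$, and the last term is $O(\rho^{2Q+1-\kappa})$. Both exponents exceed $\kappa(m+1)$.

For small $\rho$, it follows that $\dot L\le-\rho^{\kappa(m+1)}/(2C)$ whenever $L>9\rho^4$. If $L$ ever exceeded this level, it would grow without bound in backward time. Hence $L\le9\rho^4$, and Claim~\ref{cl:L}(b) completes the proof.
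\end{proof}

Let $\rho_0=\sup|(q,\theta)|$, so $\rho_0=O(\rho)$. We have $a=q+O(\rho^2)$ and $s=q+O(\rho^2)$, and the filters driven by $y$ have states of order $\sup|s|$. Thus $\rho\le C(\rho_0+\rho^2)$, and $\rho_0$ is comparable to $\rho$. By Claim~\ref{cl:track} and $N=a^2+O(\rho^3)$,
$$\dot q=-\theta^{2Q+1}-q^{2Q+1}+O(\rho^{2Q+2}),\qquad\dot\theta=q^{2Q+1}+O(\rho^{2Q+2}).$$

Suppose that there are nonzero past orbits with $\rho\to0$. Shift each one so that $|(q,\theta)(0)|\ge\rho_0/2$, and form $(q,\theta)(t/\rho_0^{2Q})/\rho_0$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a nonzero past orbit of
$$\dot q=-\theta^{2Q+1}-q^{2Q+1},\qquad\dot\theta=q^{2Q+1}.$$
Along this system, $\sum_l(q_l^{2Q+2}+\theta_l^{2Q+2})$ has derivative $-(2Q+2)\sum_lq_l^{4Q+2}$. By LaSalle's principle, the origin is globally asymptotically stable. It therefore attracts bounded sets uniformly, and there is no nonzero past orbit. This is a contradiction.

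Hence all small past orbits of \eqref{eq:dyn} are zero. By Claims~\ref{cl:wash} and~\ref{cl:unique}, the dynamics \eqref{eq:wash} have the same property and satisfy Assumption~\ref{as:dyn}. Proposition~\ref{prop:past} gives local asymptotic stability, and Theorem~\ref{thm:main} is proved.

\medskip
An irregular NE may split into several equilibria when utilities are perturbed, but the dynamics are robust in the following sense. Kurzweil's theorem provides a smooth strict Lyapunov function near the rest point. Fix a compact sublevel set and $\varepsilon>0$. In every sufficiently close game, this function still decreases outside a smaller sublevel set contained in the $\varepsilon$-ball around the rest point. All solutions starting in the fixed set therefore eventually remain in that ball.

\section{Learning regular NE with anticipatory replicator dynamics}

We now allow $x^*$ to have any support, and we do not assume irreducibility. Label the actions so that each player $i$ uses action $k_i$. Define $s$, $F$, and $M$ as before for the game restricted to the support of $x^*$. The NE is \textbf{regular} if every unused action is strictly inferior and $M$ is non-singular (cf.\ \cite{Harsanyi}).

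Give player $i$ one auxiliary state for each used action $\mu\ne k_i$, with
\begin{equation}\label{eq:ant}
\dot v_{i\mu}=\lambda_{i\mu}(y_{i\mu}-v_{i\mu}),\qquad\phi_{i\mu}=\beta\lambda_{i\mu}(y_{i\mu}-v_{i\mu}),
\end{equation}
and let the other entries of $\phi_i$ vanish. These are the anticipatory dynamics of \cite{SA,AS}, except that the rates may differ and may be negative. Unstable filters cannot always be avoided \cite[Proposition 7.2]{TS}.

\begin{Theorem}\label{thm:reg}
An NE of a finite game is locally exponentially stable under some $C^1$ dynamics \eqref{eq:hord} satisfying Assumption~\ref{as:dyn} if and only if it is regular. In that case the dynamics can be taken of the form \eqref{eq:ant}, with at most $k_i-1$ auxiliary states for player $i$. The same dynamics exponentially stabilize the nearby NE of every sufficiently close game.
\end{Theorem}

\begin{proof}
For unused actions, take the coordinates $r_{i\mu}=x_{i\mu}/x_{ik_i}$. They satisfy $\dot r_{i\mu}=r_{i\mu}u_{i\mu}$, with $u$ as in \eqref{eq:u}. The Jacobian at the rest point is therefore block triangular. Its eigenvalues are the numbers $y^*_{i\mu}$ for unused actions, together with the eigenvalues of the dynamics on the face $r=0$. Exponential stability holds exactly when all of them have negative real parts.

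Strict inferiority of unused actions is thus necessary. Suppose next that $M\sigma=0$ with $\sigma\neq0$. On the $C^1$ curve $s=\varepsilon\sigma$, $r=0$, $z=z^*(y)$, the vector field equals $(F(\varepsilon\sigma),0,0)=O(\varepsilon^2)$. The Jacobian is then singular. Hence regularity is necessary.

Conversely, suppose that $x^*$ is regular, and let $\Lambda$ be the diagonal matrix of rates. In the variables $q=s-\beta v$ and $v$, the linearized dynamics on the face are
$$\dot q=Mq+\beta Mv,\qquad\dot v=\Lambda\big(Mq+(\beta M-I)v\big).$$
The leading principal minors of $\beta M-I$ are polynomials in $\beta$ that are nonzero at $\beta=0$. Choose $\beta$ so large that none vanishes and $M^{-1}-\beta I$ is a stability matrix. By the Fisher--Fuller theorem, there is a diagonal $\Lambda_0$ such that $\Lambda_0(\beta M-I)$ is a stability matrix. The Schur complement of the lower right block is
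$$M-\beta M(\beta M-I)^{-1}M=(M^{-1}-\beta I)^{-1},$$
which is also a stability matrix. By Appendix~\ref{app:lin}, $\Lambda=\Lambda_0/\varepsilon$ is stabilizing for small $\varepsilon>0$.

In nearby games, the implicit function theorem gives a nearby NE with the same support. The Jacobian at its rest point depends continuously on the utilities, which proves the last statement.
\end{proof}

For a completely mixed NE of a game with two actions per player, \eqref{eq:ant} uses $n$ auxiliary states in total. This cannot be reduced, even by nonlinear dynamics.

\begin{Proposition}\label{prop:order}
Let $n\ge2$ players have two actions each, and let player $i$ receive $1$ for matching player $i+1$ (modulo $n$) and $0$ otherwise. If $C^1$ dynamics satisfying Assumption~\ref{as:dyn} make the uniform NE exponentially stable, then $\sum_id_i\ge n$.
\end{Proposition}

\begin{proof}
Here $y_i=\tanh(s_{i+1}/2)$. Write the linearized dynamics of player $i$ as $\dot z_i=A_iz_i+B_iy_i$ and $\dot s_i=C_iz_i+E_iy_i$. Set
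$$\alpha_i(\lambda)=\det(\lambda I-A_i),\qquad\beta_i(\lambda)=E_i\alpha_i(\lambda)+C_i\operatorname{adj}(\lambda I-A_i)B_i.$$
Let $\zeta_i$ be the derivative of $z_i^*$ at $0$. Assumption~\ref{as:dyn} gives $B_i=-A_i\zeta_i$ and $C_i\zeta_i+E_i=1$, so $\beta_i(0)=\alpha_i(0)$. The characteristic polynomial of the cyclic interconnection is
$$\lambda^n\prod_i\alpha_i(\lambda)-2^{-n}\prod_i\beta_i(\lambda).$$
If $\sum_id_i<n$, the second product has degree less than $n$. The coefficient of $\lambda^n$ is then $\prod_i\alpha_i(0)$, and the constant term is $-2^{-n}\prod_i\alpha_i(0)$. They cannot both be positive, so some root has nonnegative real part.
\end{proof}

\section{Conclusion}

For irreducible completely mixed NE, higher-order replicator dynamics can learn exactly the isolated equilibria of index $\pm1$. Regularity turns out to be the exact condition for exponential convergence under $C^1$ dynamics, and when it holds, anticipation with one state per payoff difference is enough.

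Several questions remain. The dynamics of Theorem~\ref{thm:main} have unique solutions but are not Lipschitz, and we do not know whether they can always be made smooth. We give no useful bound on their order or rate, and we do not claim the asymptotic best-response property of \cite{TS} for either construction. Finally, we have not characterized the learnable NE that are irregular and either reducible or on the boundary. Example~\ref{ex:red} suggests that the reducible case involves the indices of the games that remain when a coalition stays at rest.

\appendix
\section{Background results}\label{app}

\subsection{Stability and degree}

The following criterion is classical (cf.\ \cite{BS}).

\begin{Proposition}\label{prop:past}
Let $f$ be continuous with $f(0)=0$. If zero is the only past orbit of $\dot x=f(x)$ in some closed ball around $0$, then $0$ is locally asymptotically stable.
\end{Proposition}

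\begin{proof}
If $0$ is unstable, there are a small $\varepsilon>0$ and solutions from points $x_k\to0$ that reach $|x|=\varepsilon$. Shift each so that it first does so at time $0$, and extend it backward by the constant $x_k$. Since $f(x_k)\to0$, a subsequence converges locally uniformly to a past orbit of size $\varepsilon$, a contradiction. If a solution remains in the ball without converging to $0$, suitable time shifts of it converge to a nonzero past orbit, again a contradiction.
\end{proof}

We also use the following facts.
\begin{itemize}
\item A locally asymptotically stable rest point of a continuous vector field on $\R^N$ has a smooth strict Lyapunov function \cite{Kurzweil} and has local degree $(-1)^N$ \cite[Theorem 52.1]{KZ}.
\item \emph{Product formula} \cite[Theorem 5.1]{Deimling}. If $f,g:\R^N\to\R^N$ are continuous, $\Omega$ is bounded and open, and $0\notin g(f(\partial\Omega))$, then $\deg(g\circ f,\Omega,0)=\sum_V\deg(f,\Omega,V)\deg(g,V,0)$. The sum is over the bounded components $V$ of $\R^N\setminus f(\partial\Omega)$.
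\item \emph{Hopf's theorem} \cite{Milnor}. Smooth self-maps of a sphere of positive dimension that have the same degree are smoothly homotopic.
\end{itemize}

\subsection{Analytic and H\"older functions}

\begin{itemize}
\item \emph{Noetherian property} \cite{Frisch}. The ring of germs of real-analytic functions along a compact semianalytic subset of $\R^N$ is Noetherian. Any family of such functions therefore has the same zeros on that set as some finite subfamily.
\item \emph{Dimension} \cite{BM}. A semianalytic set is a locally finite union of analytic manifolds. Consequently, if it lies in $\R^p\times\R^N$ and all its fibers over $\R^p$ have dimension less than $N-p$, then its projection to $\R^N$ has measure zero.
\item \emph{\L{}ojasiewicz inequality} \cite[Theorem 6.4]{BM}. If $f,g$ are continuous subanalytic functions on a compact subanalytic set and $g=0$ implies $f=0$, then $|f|\le C|g|^\gamma$ for some $C,\gamma>0$.
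\item \emph{McShane's theorem} \cite{McShane}. A real $\gamma$-H\"older function on a subset of $\R^N$, with $0<\gamma\le1$, has a $\gamma$-H\"older extension to $\R^N$.
\end{itemize}

\subsection{Stability matrices}\label{app:lin}

A stability matrix is one whose eigenvalues all have negative real parts.
\begin{itemize}
\item \emph{Fisher--Fuller theorem} \cite{FF}. If all leading principal minors of a real matrix $A$ are nonzero, then $\Lambda A$ is a stability matrix for some real diagonal $\Lambda$.
\item \emph{Two time scales} \cite[Chapter 2]{KKO}. If $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are stability matrices, then so is $\left(\begin{smallmatrix}A_{11}&A_{12}\\A_{21}/\varepsilon&A_{22}/\varepsilon\end{smallmatrix}\right)$ for all small $\varepsilon>0$.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{HM} S. Hart and A. Mas-Colell, ``Uncoupled dynamics do not lead to Nash equilibrium,'' \emph{American Economic Review}, vol. 93, 2003.
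\bibitem{SA} J. S. Shamma and G. Arslan, ``Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria,'' \emph{IEEE Trans. Automatic Control}, vol. 50, 2005.
\bibitem{AS} G. Arslan and J. S. Shamma, ``Anticipatory learning in general evolutionary games,'' \emph{IEEE Conference on Decision and Control}, 2006.
\bibitem{TS} S. A. Toonsi and J. S. Shamma, ``Higher-order uncoupled learning dynamics and Nash equilibrium,'' arXiv:2506.10874, 2025.
\bibitem{TS23} S. A. Toonsi and J. S. Shamma, ``Higher-order uncoupled dynamics do not lead to Nash equilibrium -- except when they do,'' \emph{NeurIPS}, 2023.
\bibitem{AGS1} H. Abdelraouf, V. Gupta, and J. S. Shamma, ``Convergence of payoff-based higher-order replicator dynamics in contractive games,'' arXiv:2603.18219, 2026.
\bibitem{AGS2} H. Abdelraouf, V. Gupta, and J. S. Shamma, ``Stabilization limits of payoff-based higher-order replicator dynamics,'' arXiv:2608.15308, 2026.
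\bibitem{Pahl} L. Pahl, ``Index and robustness of mixed equilibria: An algebraic approach,'' arXiv:2603.04298, 2026.
\bibitem{DG} S. Demichelis and F. Germano, ``On the indices of zeros of Nash fields,'' \emph{J. Economic Theory}, vol. 94, 2000.
\bibitem{Du} S. Du, ``A note on learnable Nash equilibrium,'' arXiv:2606.22701, 2026.
\bibitem{KZ} M. A. Krasnosel'skii and P. P. Zabreiko, \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.
\bibitem{Coron90} J.-M. Coron, ``A necessary condition for feedback stabilization,'' \emph{Systems \& Control Letters}, vol. 14, 1990.
\bibitem{Coron94} J.-M. Coron, ``On the stabilization of controllable and observable systems by an output feedback law,'' \emph{Math. Control, Signals, and Systems}, vol. 7, 1994.
\bibitem{BGSS} L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres, ``New perspectives on output feedback stabilization at an unobservable target,'' arXiv:2011.12395, 2020.
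\bibitem{CM} J. P. Corfmat and A. S. Morse, ``Decentralized control of linear multivariable systems,'' \emph{Automatica}, vol. 12, 1976.
\bibitem{AM} B. D. O. Anderson and J. B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Automatic Control}, vol. 26, 1981.
\bibitem{Aeyels} D. Aeyels, ``Generic observability of differentiable systems,'' \emph{SIAM J. Control and Optimization}, vol. 19, 1981.
\bibitem{Takens} F. Takens, ``Detecting strange attractors in turbulence,'' \emph{Lecture Notes in Mathematics}, vol. 898, 1981.
\bibitem{Sontag} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Science}, vol. 12, 2002.
\bibitem{Harsanyi} J. C. Harsanyi, ``Oddness of the number of equilibrium points: A new proof,'' \emph{Int. J. Game Theory}, vol. 2, 1973.
\bibitem{BS} N. P. Bhatia and G. P. Szeg\H{o}, \emph{Stability Theory of Dynamical Systems}. Springer, 1970.
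\bibitem{Kurzweil} J. Kurzweil, ``On the inversion of Ljapunov's second theorem on stability of motion,'' \emph{AMS Translations}, ser. 2, vol. 24, 1963.
\bibitem{Deimling} K. Deimling, \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{Milnor} J. Milnor, \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.
\bibitem{Frisch} J. Frisch, ``Points de platitude d'un morphisme d'espaces analytiques complexes,'' \emph{Inventiones Math.}, vol. 4, 1967.
\bibitem{BM} E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol. 67, 1988.
\bibitem{McShane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. AMS}, vol. 40, 1934.
\bibitem{FF} M. E. Fisher and A. T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philosophical Society}, vol. 54, 1958.
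\bibitem{KKO} P. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.
\end{thebibliography}

\end{document}
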